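\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{enumitem}
\setlist{nosep}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\renewcommand{\epsilon}{\varepsilon}
\renewcommand{\geq}{\geqslant}
\renewcommand{\leq}{\leqslant}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\AMF}{\mathrm{AMF}}
\newcommand{\Univ}{\mathrm{Univ}}

\begin{document}

\title{Scheduling jobs with unknown ergodic input in a single-server queue:
a universal policy and the $T\log T$ threshold}
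\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a preemptive single-server queue whose input is stationary and ergodic, has load below one, and is otherwise unknown. We construct one randomized policy whose long-run mean response time is almost surely no larger than that of any non-clairvoyant policy designed for the true law, provided the response times $T$ of that competitor have a bounded empirical $T\log T$ moment. The proviso can be dropped when the busy period of a typical job has finite mean. In general it cannot be replaced by any moment of smaller order.

The main tool is a worst-case inequality. On every finite input, a randomized non-clairvoyant policy has expected mean response time at most a constant times the $L\log L$ norm of the response times of any clairvoyant schedule, plus an arbitrarily small term fixed in advance. This refines the classical $O(\log n)$ competitive ratio for $n$ jobs.
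\end{abstract}

\section{Introduction}

This paper is about minimizing the mean response time in a queue of which almost nothing is known in advance. The setting is as follows.
\begin{itemize}
\item There is one server of unit speed, and preemption is free.
\item Interarrival times and job sizes form a stationary ergodic sequence with load below one. They may depend on each other and on the past in any way.
\item The scheduler learns the size of a job when that job ends.
\end{itemize}

\medskip
What can be achieved depends on what else the scheduler is told.
\begin{itemize}
\item If it is told \emph{the sizes}, serving the shortest remaining processing time first (SRPT) is optimal on every input \cite{Schrage}.
\item If it is told \emph{the law}, and the queue is M/G/1, the Gittins policy is optimal \cite{SH}.
\item If it is told that the queue is M/G/1 and receives \emph{samples} of the sizes, it can approach the Gittins policy. Gast, Gaujal and Obrecht \cite{GGO} do this for positive Lipschitz densities on an interval, by shifting the samples to the right on a grid. Ramakrishna, Harlev and Scully \cite{RHS} give finite-sample guarantees for much more general distributions.
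\item If it is told \emph{nothing} about the law, randomized multilevel feedback (RMLF) is within a factor $O(\log n)$ of SRPT on $n$ jobs \cite{KP03,BL}. In a GI/GI/1 queue of load $\rho$, under a moment condition, the factor is $O(\log\frac1{1-\rho})$ as $\rho\to1$ \cite{BKZ}.
\end{itemize}

\medskip
We ask whether a scheduler that is told nothing can do \emph{exactly} as well as one that is told the law. This is the black box problem of \cite{GGO}, without the Poisson, independence and regularity assumptions.

Estimating a Gittins index does not solve it. Suppose that for every integer $i$ a job of size $2$ arrives at time $4i$ and a job of size $1$ at time $4i+\frac12$. The Gittins policy of the size distribution never preempts, and its mean response time is $9/4$. Preempting at each arrival gives $2$.

Our approach applies the right shift of \cite{GGO} to policies instead of samples. This yields a countable family of finite rules, among which we learn from one busy period to the next. The difficulty lies in the long busy periods. Under ergodicity alone, a single busy period of a kind never seen before can cost more than all the earlier ones together, so it must be treated as a worst case. The logarithmic factor of RMLF is too much to lose there. Most of the paper is devoted to a non-clairvoyant policy that pays a logarithm only for those jobs that the competitor itself keeps for a long time.

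\section{Problem description}

An \emph{input} is a finite or infinite list of jobs $j=1,2,\dots$ with arrival times $0\leq t_1\leq t_2\leq\cdots$ (finitely many in each bounded interval), sizes $X_j>0$ and labels $Y_j\in\R$. The label is shown on arrival. It may be a constant, a class, a prediction, or the size itself.

A \emph{schedule} gives the \emph{age} $a_j(t)\in[0,X_j]$ of each job, that is, the service it has received by time $t$. Each $a_j$ is nondecreasing and vanishes up to $t_j$, and $\sum_ja_j$ is $1$-Lipschitz. The response time $T_j$ is the time from $t_j$ until $a_j$ reaches $X_j$. A schedule may be chosen with full knowledge of the input.

\begin{definition}[Policy]\label{def:policy}
A (non-clairvoyant) \emph{policy} is a measurable map from an input and an independent random seed to a schedule, with the following property for each seed. Take two inputs with the same arrival times and labels in $[0,t]$, and let $a$ be the schedule of the first. Suppose each job that has arrived by $t$ either has the same size in both inputs or has $a_j(t)$ smaller than both sizes. Then the two schedules agree on $[0,t]$.
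\end{definition}

A policy may use the whole observed past, and may be designed for one particular law. Any policy can be made work-conserving without increasing any response time: simulate it, and give the capacity that it does not spend on unfinished jobs to the oldest unfinished job. The real ages dominate the simulated ones, so the simulation has the information it needs. We therefore consider only work-conserving policies. They all have the same workload and the same busy periods.

\begin{assumption}\label{ass}
The input consists of the jobs $j\geq1$ of a stationary ergodic sequence $(A_j,X_j,Y_j)_{j\in\Z}$, where $A_j=t_j-t_{j-1}\geq 0$ and $t_1=0$. Moreover $\E X_1<\E A_1<\infty$.
\end{assumption}

The queue is initially empty. The letters $C$ and $c$ denote positive absolute constants that may change from line to line. We set
\[
\Phi_u(x):=x\log(2+x/u),\qquad \Phi:=\Phi_1 .
\]

\subsection{Contribution and positioning}

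There are three results. The first (Theorem~\ref{th:llogl}) makes no stochastic assumption. For any $\eta>0$ we construct a randomized policy $\AMF_\eta$, for \emph{adaptive multilevel feedback}, such that on every input of $n$ jobs, and for every schedule with response times $T_1,\dots,T_n$,
\begin{equation}\label{eq:intro}
\E\Big[\frac1n\sum_jT_j^{\AMF_\eta}\Big]\leq C\inf_{u\geq\eta}\Big(u+\frac1n\sum_jT_j\log(2+T_j/u)\Big).
\end{equation}
Up to constants and an additive $\eta$, the right-hand side is the $L\log L$ norm of $(T_j)$. If $\eta$ is at most the smallest size, taking $u=\frac1n\sum_jT_j$ recovers the $O(\log n)$ ratio of Becchetti and Leonardi \cite{BL}. For $1<p\leq2$, taking $u=\eta+(\frac1n\sum_jT_j^p)^{1/p}$ gives the bound $Cu/(p-1)$, which has no factor growing with $n$. Clairvoyance can thus gain a large factor only by making response times very unequal. Unlike the constant ratio of \cite{KP00}, inequality \eqref{eq:intro} uses no extra speed.

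The second and main result (Theorem~\ref{th:univ}) is a policy $\Univ$ with no parameter. Under Assumption~\ref{ass}, for every policy $\pi$, almost surely,
\[
\limsup_n\frac1n\sum_{j\leq n}\Phi(T_j^\pi)<\infty
\quad\Longrightarrow\quad
\limsup_n\frac1n\sum_{j\leq n}T_j^{\Univ}\leq\liminf_n\frac1n\sum_{j\leq n}T_j^{\pi}.
\]
The third result (Theorem~\ref{th:sharp}) shows that no policy has this property if $\Phi$ is replaced by a nondecreasing function that is $o(x\log x)$. One cannot then even guarantee a finite mean.

The policy $\Univ$ settles what is attainable. We claim neither a convergence rate nor computational efficiency for it, so it does not replace the quantitative M/G/1 bounds of \cite{GGO,RHS}.

Several ideas come from earlier work. Geometric levels, exponentially randomized quanta and the comparison of remaining work level by level are those of RMLF \cite{KP03,BL}. Keeping a balance between started and unstarted work comes from \cite{BLMP,ALT}, and our service order is a variant of the one in \cite{GKLSY}. Running jobs slightly beyond their planned preemption points appears in \cite{GGO,MNPZ}. Learning among finite-memory rules for an ergodic process follows Algoet \cite{Algoet92,Algoet94} and Gy\"orfi, Lugosi and Morvai \cite{GLM}, and we use regret matching \cite{HM}. The lower bound is built on the instance of Motwani, Phillips and Torng \cite{MPT}. Neely \cite{Neely} uses the term universal scheduling for a different objective, throughput utility. To our knowledge the three theorems are new, as is the adaptive rule for the quanta on which the first two rest.

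\section{Adaptive multilevel feedback}\label{sec:amf}

We describe $\AMF:=\AMF_1$. The policy $\AMF_\eta$ is the same with $\eta$ as the unit of time. Labels are ignored.

\subsection{The quanta of one level}

Each job climbs through \emph{levels} $k\in\Z$, and job $j$ enters at level $-j$. At level $k$ it is offered a quantum $2^kQ$ with $Q\geq1$. If its remaining size on reaching the level is $2^kz$, it receives a \emph{piece} of service of length $2^k\min(z,Q)$. We call $\min(z,Q)$ the \emph{weight} of the piece. If $z\leq Q$, the job ends. Otherwise it is \emph{promoted} to level $k+1$ with \emph{overshoot} $z-Q$.

A scheduler cannot change the workload. It can only choose which jobs hold it, so we want promoted jobs to have overshoots of order one. An exponentially increasing density for $Q$ achieves this, except for jobs just above the smallest possible quantum. Promoting those jobs rarely requires long quanta, which are costly. The next rule adjusts this trade-off to the observed jobs.

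\begin{definition}[Quanta]\label{def:quanta}
Each level has its own counters $(\ell_s)_{s\geq2}$, initially zero. The jobs that visit the level are grouped into consecutive pairs, in the order of their indices. At the start of a pair, put
\[
q:=\tfrac12\sum_{s\geq2}4^{-s}2^{-\ell_s}\in\big(0,\tfrac1{24}\big]
\]
and draw an independent uniform $U\in(0,1)$. The two jobs are offered
\[
Q=\log_4\big(4+U/q\big)\qquad\text{and}\qquad Q'=\log_4\big(4+(1-U)/q\big).
\]
Let $\hat z$ be the larger weight of their two pieces. If $\hat z<2$, add $2^{-s}$ to each $\ell_s$. Otherwise replace $\ell_s$ by $(\ell_s-1)^+$ for each $s\leq\hat z$.
\end{definition}

The pieces depend only on the sizes and the draws, and not on the arrival times. Heavy pieces are paid for by completed jobs, in the following sense. Let $g(w):=2^{w/2}\one_{\{w\geq4\}}$.

\begin{lemma}\label{lem:weights}
For all draws and all $n$, the sum of $g(w)$ over the weights $w$ of all pieces of jobs $1,\dots,n$ is at most $Cn$. In particular, the pieces of job $j$ have weight at most $C\log(1+j)$, and jobs $1,\dots,n$ receive at most $Cn2^k$ service at levels $\leq k$.
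\end{lemma}

\begin{proof}
Let $d_k$ of these jobs end at level $k$, so that $\sum_kd_k=n$. The inequality $Q<2$ requires $U<12q\leq\frac12$. Hence $Q$ and $Q'$ cannot both be below $2$, and a pair with $\hat z<2$ contains a job that ends. The total increase of the counter $\ell_s$ of level $k$ is thus at most $2^{-s}d_k$.

If $\ell_s\leq1$, then $q\geq4^{-s-1}$ and $Q,Q'<s+2$. A pair with a piece of weight at least $s+2$ therefore finds $\ell_s>1$, and lowers it by one. There are at most $2^{-s}d_k$ such pairs. So level $k$ contributes at most $2\sum_{s\geq2}2^{(s+3)/2}2^{-s}d_k\leq Cd_k$ to the sum.

The bound for job $j$ follows by taking $n=j$. The last claim follows from $w\leq4+g(w)$ and a geometric sum.
\end{proof}

\subsection{The order of service}

A job that is present is \emph{waiting} if the piece of its current level has not started.

\begin{definition}[The policy $\AMF$]
The pieces that have started and not ended form a stack, and the server runs the top piece. A piece is removed when it ends. After the arrivals and piece endings of a given instant have been recorded, consider the waiting job of lowest level, with ties going to the smallest index. Its piece is pushed on the stack if
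\begin{itemize}
\item the stack is empty, or
\item its level is below that of the top piece, and the number of waiting jobs exceeds the height of the stack.
\end{itemize}
\end{definition}

The policy is work-conserving, and levels strictly decrease from the bottom of the stack to the top.

\begin{lemma}\label{lem:stack}
\begin{enumerate}[label=(\alph*)]
\item The levels of the jobs present are nonincreasing in their indices. At each level, the pieces start in index order, each after the previous one has ended.
\item If the $h$-th piece from the bottom has level $k$, then at least $h-1$ jobs wait at levels $\geq k$.
\item At most one job waits below the running level. When one does, the number of jobs present is at most twice the height of the stack.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) A new job enters below all earlier ones. When job $j$ is pushed at level $k$, no other piece of level $k$ is on the stack and no earlier job waits at level $k$. By induction, all earlier jobs still present are above level $k$. The order is therefore preserved if $j$ is promoted.

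(b) When this piece was pushed, at least $h$ jobs were waiting, all at levels $\geq k$. The other ones cannot start while the piece is on the stack.

(c) Let the height be $h$. If a job waits below the running level, it was refused, so at most $h$ jobs wait. By (b), $h-1$ of them are not below the running level.
\end{proof}

By (a), each quantum can be computed when it is needed. So $\AMF$ is a policy in the sense of Definition~\ref{def:policy}.

\section{Performance of adaptive multilevel feedback}\label{sec:perf}

In this section the input is fixed and has $n$ jobs. Probabilities, and the $L^2$ norm $\|\cdot\|_2$, refer to the draws of $\AMF$.

\subsection{Overshoots of the last promoted jobs}

Let $\mathcal L_k(J)$ be the list, in index order, of the jobs $j\leq J$ that are eventually promoted from level $k$. We must control the \emph{end} of this list. Its last members are not selected by a stopping time, so a martingale bound alone is not enough.

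\begin{lemma}\label{lem:overshoot}
There is an absolute constant $\delta_0\in(0,1)$ such that the following hold for all $k$ and $J$.
\begin{enumerate}[label=(\alph*)]
\item Let $D_k(J)$ be the largest $d\leq|\mathcal L_k(J)|$ such that more than half of the last $d$ jobs of $\mathcal L_k(J)$ have overshoot at most $\delta_0$, or $0$ if there is none. Then $\pr(D_k(J)=d)\leq Ce^{-d}$.
\item Let $\mathcal E_k(J,\delta)$ be the event that $\mathcal L_k(J)$ is nonempty and its last job has overshoot at most $\delta$. Then $\pr(\mathcal E_k(J,\delta))\leq C\sqrt\delta$ for $0<\delta<1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Condition on the draws of the levels below $k$. This fixes which jobs $j\leq J$ visit level $k$, and their remaining sizes. They form pairs $i=1,\dots,I$. If the last pair is incomplete, add a job of size $0$. Let $2^kz_i$ be the larger remaining size in pair $i$, and let $q_i$ be the value of $q$ at its start. The \emph{hazard} of the pair is
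\[
h_i:=\min(1,q_i4^{z_i}).
\]
It is determined by the draws of the earlier pairs. Call a pair \emph{active} if it promotes a job, and \emph{bad} if it promotes a job with overshoot at most $\delta$.

\emph{Step 1: one pair.} Given the past, $Q$ and $Q'$ both have distribution function $\min(1,q_i(4^a-4))$ for $a\geq1$. Their density is at most $2h_i$ on $[0,z_i]$. Hence
\begin{equation}\label{eq:onepair}
\pr(i\text{ is bad}\mid\text{past})\leq4\delta h_i,\qquad
\pr(i\text{ is active}\mid\text{past})\geq\tfrac34h_i\one_{\{z_i\geq2\}}.
\end{equation}

\emph{Step 2: the pairs with $z_i\geq2$ carry a fixed share of the hazard.} We claim that, over any run of consecutive pairs,
\begin{equation}\label{eq:share}
\sum_ih_i\leq8+17\sum_{i:\,z_i\geq2}h_i .
\end{equation}
Let $y_s(i)\in(0,1]$ be the value of $2^{-\ell_s}$ at the start of pair $i$. If $z_i<2$, the pair lowers $y_s$ by at least $2^{-s-1}y_s(i)$. A pair can raise $y_s$ only if $z_i\geq s$, and then by at most $y_s(i)\leq\min(1,2q_i4^s)\leq2h_i$. Therefore
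\[
\sum_{i:\,z_i<2}y_s(i)\leq2^{s+1}\Big(1+2\sum_{i:\,z_i\geq2}h_i\Big).
\]
When $z_i<2$ we have $h_i\leq16q_i=8\sum_s4^{-s}y_s(i)$. Summing over $s\geq2$ gives \eqref{eq:share}.

\emph{Step 3: the hazard still to come.} Start from the actual counters at pair $i$, and make all later updates with $z_{i'}$ in place of $\hat z$. Let $\Lambda_i$ be the resulting total hazard of pairs $i,\dots,I$, and let $\Lambda_{I+1}=0$. Like $h_i$, the number $\Lambda_i$ is determined by the earlier draws.

If pair $i$ is not active, then $\hat z=z_i$ and $\Lambda_{i+1}=\Lambda_i-h_i$. If it is active, then $\hat z\leq z_i$, and each actual counter exceeds the one updated with $z_i$ by an amount in $[0,\frac54]$. Applying the same updates to both sets of counters preserves this relation. Since $2^{5/4}<3$,
\begin{equation}\label{eq:lambda}
\tfrac13(\Lambda_i-h_i)\leq\Lambda_{i+1}\leq\Lambda_i-h_i .
\end{equation}

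\emph{Step 4: a union bound over few windows.} Fix integers $r,b\geq1$ and a real $v\geq1$, and put $R:=3^{r+1}(v+2)$. By the last $r$ active pairs we mean all of them if there are fewer than $r$. We show that
\begin{equation}\label{eq:window}
\pr(\text{at least $b$ of the last $r$ active pairs are bad})
\leq(R+1)\bigg[e^{r+1-v/40}+\Big(\frac{11\delta(v+3)}b\Big)^b\bigg].
\end{equation}
Let $\iota$ be the first index with $\Lambda_\iota\leq R$. By Step 3, $\Theta:=\sum_{i\geq\iota}h_i\leq R$. For each integer $\nu\in[0,R]$, let \emph{window} $\nu$ consist of the pairs $i\geq\iota$ with
\[
\nu\leq\sum_{\iota\leq i'<i}h_{i'}<\nu+v+2 .
\]
Whether a pair belongs to a window is determined by the past, and a window has total hazard at most $v+3$.

If $N$ counts events of conditional probabilities $p_i$ in a window, the usual supermartingale gives $\E[x^Ne^{(1-x)\sum p_i}]\leq1$ for all $x>0$. We use this twice.
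\begin{itemize}
\item Take $x=1/e$. By \eqref{eq:onepair} and \eqref{eq:share}, the probability that the window has hazard at least $v$ but fewer than $r$ active pairs is at most $e^{r+1-v/40}$.
\item Take $x=b/(4\delta(v+3))$. The probability that the window has $b$ or more bad pairs is at most $(11\delta(v+3)/b)^b$. (This is trivial if $x<1$.)
\end{itemize}

Suppose that neither event occurs in any window. It remains to find a window containing the last $r$ active pairs.

If $\Theta\geq v+1$, window $\lfloor\Theta-v-1\rfloor$ extends to pair $I$ and has hazard at least $v$, so it contains them. If $\Theta<v+1$, window $0$ consists of all pairs from $\iota$ on. This settles the case $\iota=1$. If $\iota>1$, then $\Lambda_{\iota-1}>R$, and so $\Lambda_\iota\geq(R-1)/3$. On the other hand, Step 3 gives $\Lambda_\iota\leq3^N\Theta$, where $N$ is the number of active pairs in window $0$. Thus $N\geq r$, which proves \eqref{eq:window}.

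\emph{Step 5: choice of the parameters.} If $D_k(J)=d\geq1$, then at least $d/4$ of the last $d$ active pairs are bad for $\delta=\delta_0$. Apply \eqref{eq:window} with $r=d$, $b=\lceil d/4\rceil$ and $v=160d$. For $\delta_0$ small enough the bound is $Cd\,3^de^{-3d}\leq Ce^{-d}$. For (b), take $r=b=1$ and $v=1+40\log(1/\delta)$. The bound is then $C\delta\log^2(e/\delta)\leq C\sqrt\delta$.
\end{proof}

\subsection{The number of jobs in the queue}

Fix a schedule $\sigma$ with finite response times $T_j$, a real $u\geq1$ and an integer $M\geq0$. The parameter $M$ is needed only in Section~\ref{sec:univ}, and can be taken as $0$ on a first reading.

Consider a time $t$ inside a busy period. Let $J$ be the number of arrivals up to $t$, and let $S\neq\emptyset$ be the set of jobs present under $\sigma$. Put
\[
L:=\max\Big(u,\max_{j\in S}T_j\Big),\qquad
\cJ_k:=\{J\}\cup\{j-1:\ j\in S,\ j>M,\ X_j>2^k\}.
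\]
These objects are not random. The workload of $\AMF$ at $t$ is at most that of $\sigma$, which $\sigma$ clears within time $L$. Hence, with $a_j=a_j(t)$ denoting ages under $\AMF$,
\begin{equation}\label{eq:workload}
\sum_{j\leq J}(X_j-a_j)\leq\min\Big(L,\sum_{j\in S}X_j\Big).
\end{equation}

Let $\kappa$ be the running level and $\cK:=\{k\geq\kappa-1:2^k\leq L\}$. Let $w_j$ be the largest weight of a piece of job $j$. Let $w^*$ be the largest weight of a piece started in $[t-L,t]$, or $0$ if there is none. Finally, put
\[
D_k^*:=\max_{J'\in\cJ_k}D_k(J'),\qquad
G:=\sum_{k:\,2^k>L}\one_{\mathcal E_k(J,L2^{-k})}\big(D_k(J)+2/\delta_0\big).
\]

\begin{lemma}\label{lem:count}
If no job arrives and no piece ends at $t$, the number $N(t)$ of jobs present under $\AMF$ satisfies
\[
N(t)\leq C\Big(G+\sum_{k\in\cK}(1+D_k^*)+\sum_{j\in S}(1+w_j)+w^*+M\one_{\{\min S\leq M\}}\Big).
\]
\end{lemma}

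\begin{proof}
Let $H$ be the height of the stack. Let $n_k$ be the number of jobs that wait at level $k+1$ after a promotion from level $k$. If a job waits at level $k+1$, then by Lemma~\ref{lem:stack}(a) no later member of $\mathcal L_k(J)$ has started level $k+1$. Each such member still has remaining size at least $2^k$ times its overshoot.

\emph{Step 1: the high levels and the stack.} Suppose $2^k>L$ and $n_k>0$. Consider the final segment of $\mathcal L_k(J)$ that begins with the first of these $n_k$ jobs. By \eqref{eq:workload}, its overshoots sum to at most $L2^{-k}<1$. So $\mathcal E_k(J,L2^{-k})$ occurs, and at most $1/\delta_0$ of these overshoots exceed $\delta_0$. The segment therefore has length at most $D_k(J)+2/\delta_0$. This gives $\sum_{2^k>L}n_k\leq G$.

By Lemma~\ref{lem:stack}(b), at most $1+G$ pieces on the stack have a level $k+1$ with $2^k>L$. The other pieces have distinct levels $k+1$ with $k\in\cK$. At most one job waits below level $\kappa$. Each negative level holds at most one job that has never been promoted, and the other levels hold none. Hence
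\begin{equation}\label{eq:first}
H\leq1+G+|\cK|,\qquad N(t)\leq H+1+|\cK|+G+\sum_{k\in\cK}n_k .
\end{equation}

\emph{Step 2: looking back in time.} For $k\geq\kappa$, let $[\tau_k,t]$ be the longest interval ending at $t$ during which the server works without interruption at levels $\leq k$. Let $I_k$ be the set of jobs that arrive in this interval. Just before $\tau_k$, the queue was empty or the running level was above $k$. By Lemma~\ref{lem:stack}(c), at most one job of level $\leq k$ was then present, and it was waiting.

Let $k^\circ$ be the smallest $k\geq\kappa$ for which there was such a job, and call that job $j^\circ$. Put $k^\circ=\infty$ if there is no such $k$. During $[\tau_k,t]$ the server works only on $I_k$ if $k<k^\circ$, and only on $I_k\cup\{j^\circ\}$ if $k=k^\circ$.

Call a job present at $t$ \emph{stale} if $k^\circ<\infty$ and it arrived before $\tau_{k^\circ}$. Let $h$ be the height of the stack just before $\tau_{k^\circ}$. Its lower $h-1$ pieces are still on the stack at $t$, under the running piece, so $h\leq H$. By Lemma~\ref{lem:stack}(c), there are at most $2H$ stale jobs.

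\emph{Step 3: comparison of remaining work.} For $\kappa\leq k\leq k^\circ$, put $\Omega_k:=\sum_{j\in I_k\setminus S}(X_j-a_j)$. We claim that
\begin{equation}\label{eq:volume}
\Omega_k\leq\sum_{j\in I_k\cap S}a_j+2^{k+1}w^*\one_{\{k=k^\circ\}}.
\end{equation}
The schedule $\sigma$ serves the jobs of $I_k\setminus S$ entirely within $[\tau_k,t]$, so their total size is at most $t-\tau_k$. This length equals $\sum_{j\in I_k}a_j$, plus the service given to $j^\circ$ in the interval if $k=k^\circ$. That service comes from pieces of distinct levels $\leq k$ started in $[\tau_k,t]$. This proves \eqref{eq:volume} if $k<k^\circ$ or $t-\tau_k\leq L$. If $t-\tau_k>L$, then $S\subseteq I_k$, and \eqref{eq:volume} follows from \eqref{eq:workload}.

\emph{Step 4: from work to numbers.} Let $k\in\cK$, and suppose that $n_k'>0$ of the $n_k$ jobs are not stale. Put $k':=\min(k+1,k^\circ)$. These jobs belong to $I_{k'}$. This is the definition of non-stale if $k'=k^\circ$, and it follows from the minimality of $k^\circ$ otherwise. They were served at level $k$ after $\tau_{k'}$, so $k\leq k^\circ$.

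By Lemma~\ref{lem:stack}(a), they are consecutive in $\mathcal L_k(J)$. Let $j^+$ be the first member of $S$ that comes after them in this list, and put $J':=j^+-1$. If there is none, put $J':=J$.

If $j^+\leq M$, the $n'_k$ jobs have indices below $M$. All levels of this kind together contribute at most $M\one_{\{\min S\leq M\}}$.

Otherwise $J'\in\cJ_k$, because a job promoted from level $k$ has size greater than $2^k$. Consider the final segment of $\mathcal L_k(J')$ that begins with the $n_k'$ jobs. It lies in $I_{k'}$, and its members in $S$ all wait at level $k+1$. Either its length is at most $D_k^*$, or at least half of its members have remaining size above $\delta_02^k$. Thus
\begin{equation}\label{eq:level}
n_k'\leq D_k^*+2\,\#\{j\in S:\ j\text{ waits at level }k+1\}+2\delta_0^{-1}2^{-k}\Omega_{k'}.
\end{equation}

Let $\lambda_j$ be the highest level at which job $j$ has been served by time $t$, if it has been served at all. Then $a_j\leq2^{\lambda_j+1}w_j$, and $j\in I_{k'}$ implies $\lambda_j\leq k+1$. Summing \eqref{eq:volume} over the levels under consideration gives
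\[
\sum_k2^{-k}\Omega_{k'}\leq\sum_{j\in S}w_j\sum_{k\geq\lambda_j-1}2^{\lambda_j+1-k}+6w^*\leq8\sum_{j\in S}w_j+6w^*.
\]
Combine this with \eqref{eq:level}, the bound on stale jobs, and \eqref{eq:first}.
\end{proof}

\subsection{The $L\log L$ inequality}

Integrating Lemma~\ref{lem:count} over time gives the first result.

\begin{theorem}\label{th:llogl}
There is an absolute constant $C$ with the following property. For every $u\geq\eta>0$, every input of $n$ jobs and every schedule of that input with response times $T_1,\dots,T_n$,
\[
\E\sum_jT_j^{\AMF_\eta}\leq\Big\|\sum_jT_j^{\AMF_\eta}\Big\|_2\leq C\Big(nu+\sum_j\Phi_u(T_j)\Big).
\]
If the first $M$ jobs arrive at the same time, then $\sum_{j\leq M}\Phi_u(T_j)$ may be replaced in this bound by $\Phi_u(T^\circ)+M^2T^\circ$, where $T^\circ:=\max_{j\leq M}T_j$.
\end{theorem}

\begin{proof}
By scaling, assume $\eta=1$. The first claim is the case $M=0$, $T^\circ=0$ of the second. Put
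\[
\Gamma:=nu+\sum_{j>M}\Phi_u(T_j)+\Phi_u(T^\circ)+M^2T^\circ .
\]
Integrals below are over the busy periods, which are not random. We have
\begin{equation}\label{eq:ints}
\int|S|\,dt\leq\sum_jT_j\leq C\Gamma,\qquad\int\log(2+L/u)\,dt\leq C\Gamma .
\end{equation}
For the second bound, charge time $t$ to a job of $S$ with the largest response time. The first $M$ jobs together are charged for a duration of at most $T^\circ$.

The total response time of $\AMF$ is $\int N(t)\,dt$. We bound the terms of Lemma~\ref{lem:count} in turn. The last one contributes at most $MT^\circ$.

\emph{Levels with $2^k>L$.} By Lemma~\ref{lem:overshoot} and the Cauchy--Schwarz inequality, $\|G\|_2\leq C\sum_{2^k>L}(L2^{-k})^{1/8}\leq C$. Minkowski's inequality gives $\|\int G\,dt\|_2\leq C\Gamma$.

\emph{Levels with $u<2^k\leq L$.} Lemma~\ref{lem:overshoot}(a) gives $\E(1+D_k^*)^2\leq C|\cJ_k|$. Since $X_j\leq T_j$,
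\[
\sum_{u<2^k\leq L}\|1+D_k^*\|_2\leq C\sum_{u<2^k\leq L}|\cJ_k|
\leq C\log(2+L/u)+C\sum_{j\in S,\,j>M}\log(2+T_j/u).
\]
The integral of this is at most $C\Gamma$.

\emph{Levels with $2^k\leq u$.} We have $k\in\cK$ only while the running level is at most $k+1$. By Lemma~\ref{lem:weights}, this lasts at most $Cn2^k$ in total. The Cauchy--Schwarz inequality in $t$ and the bound $|\cJ_k|\leq2|S|$ give
\[
\Big\|\int\one_{\{k\in\cK\}}(1+D_k^*)\,dt\Big\|_2^2\leq Cn2^k\int\E(1+D_k^*)^2\,dt\leq Cn2^k\,\Gamma .
\]
The square roots sum to at most $C\sqrt{nu\Gamma}\leq C\Gamma$.

\emph{The weights.} For all $w\geq0$ and $x\geq1$,
\begin{equation}\label{eq:young}
w\leq4+8\log_2x+3g(w)/x^2 .
\end{equation}
Indeed, if $w\geq4$ and $w>8\log_2x$, then $w\leq3\cdot2^{w/4}\leq3\cdot2^{w/2}/x^2$.

For $j>M$ take $x=1+T_j/u$. This gives $T_j(1+w_j)\leq C\Phi_u(T_j)+3u\,g(w_j)$. For $j\leq M$, Lemma~\ref{lem:weights} gives $T_j(1+w_j)\leq CMT^\circ$. Using the same lemma for $\sum_jg(w_j)$, we get $\int\sum_{j\in S}(1+w_j)\,dt\leq C\Gamma$.

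For $w^*$ take $x=1+L/u$. A piece started at a time $\theta\in[t-L,t]$ has $x\geq1+(t-\theta)/u$, so
\[
w^*\leq C\log(2+L/u)+3\sum\frac{g(w)}{(1+(t-\theta)/u)^2}.
\]
The sum is over all pieces, of weight $w$, with starting time $\theta\leq t$. Each term integrates to at most $u\,g(w)$. Lemma~\ref{lem:weights} and \eqref{eq:ints} give $\int w^*\,dt\leq C\Gamma$.
\end{proof}

\section{The universal policy}\label{sec:univ}

\subsection{Discretization and right shift of a policy}

Consider one busy period, with $m$ jobs and length $B$. Measure time from its start and number its jobs from $1$. Its \emph{cost} is the sum of the response times of its jobs.

Fix integers $M,\Delta\geq1$. \emph{Slot} $h\geq0$ is the interval $[h/\Delta,(h+1)/\Delta)$. The \emph{switching time} $\zeta$ is the smaller of $M$ and the arrival time of job $M+1$ of the busy period, if there is such a job.

\begin{definition}[Words and reports]
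A \emph{word} $b\in\{0,\dots,M\}^{M\Delta}$ is executed as follows. Before $\zeta$, during slot $h$, the server runs job $b_h$ if that job had arrived by $h/\Delta$ and is unfinished. Otherwise it runs the oldest job present. If the busy period lasts beyond $\zeta$, a fresh copy of $\AMF$ takes over until its end, and treats the unfinished jobs as arriving at $\zeta$ with their remaining sizes. We write $c(b)$ for the cost, averaged over the draws of $\AMF$.

Given $b_0,\dots,b_{h-1}$, let $e_j$ count the $h'<h$ with $b_{h'}=j$ and $t_j\leq h'/\Delta$. The \emph{report} at slot $h$ lists the jobs $j\leq M$ of the busy period that have arrived by $h/\Delta$. For each one it gives the arrival time and the label, says whether $X_j\leq e_j/\Delta$, and gives $X_j$ if so.
\end{definition}

Along a word, each report determines the earlier ones. The scheduler knows the report in every slot that matters, namely those that start before both $\zeta$ and $B$.

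The next lemma moves the preemption ages of an arbitrary policy to the right, onto the grid. The shifted schedule may lag in time, but it always knows enough to simulate the original policy.

\begin{lemma}\label{lem:shift}
Fix a policy $\pi$, its seed, the input before the busy period and the starting time. There is a way of choosing each letter $b_h$ as a measurable function of these data, the earlier letters and the report at slot $h$, with the following property. The execution of $b$ agrees up to $\zeta$ with a schedule of the whole busy period in which every job $j$ has response time at most $T_j^\pi+(m+1)/\Delta$.
\end{lemma}

\begin{proof}
Jobs of later busy periods do not affect $\pi$ during this one, so delete them. For each integer $i\geq0$ with $i/\Delta<X_j$, say that $\pi$ \emph{requests slice} $(j,i)$ at time $\inf\{t:a_j^\pi(t)>i/\Delta\}$.

Define an infinite sequence of letters as follows. In slot $h$, consider the slices requested strictly before $h/\Delta$ and not yet granted. Grant the earliest one, with ties going to the smallest $j$, and let $b_h$ be its job. If there is none, let $b_h=0$. The schedule in the statement executes this sequence and never switches.

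Suppose a slice requested at time $s$ is granted in slot $h$. Let $h_0\geq1$ be the first slot of the run of nonzero letters containing $h$. The slices granted in slots $h_0,\dots,h$ were all requested in $[(h_0-1)/\Delta,s]$. Between two requests for the same job, $\pi$ serves that job for a time $1/\Delta$. So an interval of length $x$ contains at most $x\Delta+m$ requests, and we get $h\leq s\Delta+m$. The slot thus ends by $s+(m+1)/\Delta$. Applying this to the last slice of each job gives the bound on response times.

It remains to compute $b_h$ from the report when $h/\Delta<\zeta$. Run $\pi$ on the input made of the past and the reported jobs, giving size $e_j/\Delta+1$ to each job whose size is not reported. Let $\tau$ be the first request time, on the true input, of a slice not yet granted. Up to $\min(\tau,h/\Delta)$, each job of unreported size has age at most $e_j/\Delta$, which is below both of its sizes. By Definition~\ref{def:policy} and continuity, the two runs agree up to that time, and slightly beyond it if $\tau<h/\Delta$. The simulated run therefore gives the correct letter. In the slots from $\zeta$ on, which do not matter, we let the same simulation define the letters.
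\end{proof}

An arbitrary word may leave the queue in a poor state at time $\zeta$. To bound the damage, define
\[
Z:=m+\min_\sigma\sum_{j=1}^m\Phi(T_j^\sigma),
\]
where $\sigma$ ranges over all schedules of the jobs of the busy period. The minimum is attained by one of the $m!$ preemptive priority orders, because giving priority in order of completion delays no job.

\begin{lemma}\label{lem:envelope}
The cost of executing any word is at most $mB$. Its $L^2$ norm over the draws of $\AMF$ is at most $C(Z+e^{M^2/3})$.
\end{lemma}

\begin{proof}
The first claim holds for every work-conserving schedule. For the second, let $\sigma$ attain the minimum and let $R$ be its largest response time, so that $\Phi(R)\leq Z$. The cost accumulated before $\zeta$ is at most $M^2$, so we may assume $B>\zeta$.

Call a job \emph{old} if it arrived before $\zeta$. There are at most $M$ old jobs, and we have served them during all of $[0,\zeta]$. So the service that $\sigma$ gives to old jobs after $\zeta$ is enough to complete their remaining work in our schedule. Reassign this service among the old jobs. We obtain a schedule of the input given to $\AMF$, in which old jobs end by $\zeta+R$ and the other jobs end as in $\sigma$.

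The second part of Theorem~\ref{th:llogl}, with $u=1$, now bounds the $L^2$ norm of the whole cost by $M^2+C(Z+M^2R)$. If $R\geq e^{M^2/4}$, then $M^2R\leq4\Phi(R)\leq4Z$. Otherwise $M^2R\leq Ce^{M^2/3}$.
\end{proof}

The factor in front of $Z$ does not depend on $M$. This is what will allow $M$ to grow when $Z$ is merely integrable.

\subsection{Performance of the universal policy}

A \emph{table rule} has integer parameters $M,\Delta,d\geq1$. It chooses each letter as a function of the earlier letters and of the following data:
\begin{itemize}
\item the current report;
\item the sizes and labels of the $d$ jobs preceding the busy period, and the $d$ interarrival times preceding its first job (zero where missing).
\end{itemize}
Each real number in these data is first shifted right to a multiple of $2^{-d}$ and clipped to $[-d,d]$. There are countably many table rules. List them as $i=1,2,\dots$, with repetitions if needed, so that rule $i$ has $M\leq i$.

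From now on $k$ indexes busy periods. Let $c_{i,k}$ be the value $c(b)$ of the word that rule $i$ produces in busy period $k$. All sizes are known once that period has ended, so $c_{i,k}$ is then known whichever rule was used.

\begin{definition}[The policy $\Univ$]
Rule $i$ is \emph{available} in busy period $k\geq1$ if $i=1$ or $i^2\leq\log k$. Each rule has a regret $\cR_i$, initially zero. At the start of busy period $k$, choose rule $i$ with probability $p_{i,k}$ proportional to $2^{-i}\cR_i^+$, or rule $1$ if no regret is positive. Execute it with fresh draws. At the end of the period, put $\bar c_k:=\sum_ip_{i,k}c_{i,k}$ and add $\bar c_k-c_{i,k}$ to $\cR_i$ for every available rule $i$.
\end{definition}

We use standard facts on the stationary queue \cite{Loynes,BB}. Under Assumption~\ref{ass}, the workload found by job $j$ in the two-sided system,
\[
W_j:=\sup_{i\leq j}\sum_{l=i}^{j-1}(X_l-A_{l+1}),
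\]
is finite, and $\pr(W_j=0)>0$. From the first job $j_0\geq1$ with $W_{j_0}=0$ on, our queue has the same busy periods as this system.

It is enough to prove almost sure statements under $\pr^0:=\pr(\,\cdot\mid W_{j_0}=0)$ for each fixed $j_0\geq1$. Under $\pr^0$, the shift by one busy period is measure-preserving and ergodic, and $\E^0m<\infty$. We number the busy periods from the one started by $j_0$. This differs from the count kept by $\Univ$ by a finite offset, which affects none of the limits below. Under $\pr$, the stationary busy period containing a given job has mean length $\E^0[mB]/\E^0m$.

Call the input \emph{tame} if $\E^0Z<\infty$ or $\E^0[mB]<\infty$. In that case, let $Z'$ be one of $Z$ and $mB$ that is integrable. By Lemma~\ref{lem:envelope}, each $c(b)$ is then integrable, and so is the cost $c_i$ of rule $i$ in a stationary busy period. Put
\[
c^*:=\inf_i\E^0c_i .
\]

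\begin{lemma}\label{lem:upper}
For a tame input, the average cost of the first $n$ busy periods under $\Univ$ has upper limit at most $c^*$, almost surely.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:envelope}, the cost of any rule available in period $k$ has $L^2$ norm, given the input, at most $\xi_k:=C(Z_k'+k^{1/3})$. The $Z_k'$ are identically distributed and integrable. Hence $Z'_k\leq k$ eventually, and $\sum_kk^{-2}\,\E^0[(Z'_k)^2\one_{\{Z'_k\leq k\}}]<\infty$. It follows that
\begin{equation}\label{eq:kolm}
\sum_k\xi_k^2/k^2<\infty\quad\text{almost surely.}
\end{equation}

The choice of $p_{i,k}$ gives $\sum_i2^{-i}\cR_i^+(\bar c_k-c_{i,k})=0$ before each update. Also $((x+y)^+)^2\leq(x^++y)^2$ for all reals $x,y$. So period $k$ increases $\sum_i2^{-i}(\cR_i^+)^2$ by at most $\xi_k^2$. After $n$ periods,
\[
\cR_i\leq2^{i/2}\Big(\sum_{k\leq n}\xi_k^2\Big)^{1/2}=o(n),
\]
by \eqref{eq:kolm} and Kronecker's lemma. Every rule is eventually available. The ergodic theorem therefore gives $\limsup\frac1n\sum_{k\leq n}\bar c_k\leq\E^0c_i$ for all $i$.

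Given the input, the $p_{i,k}$ are deterministic. The realized costs are then independent, with means $\bar c_k$ and variances at most $\xi_k^2$. Kolmogorov's strong law and \eqref{eq:kolm} complete the proof.
\end{proof}

The converse is an argument in the style of \cite{Algoet94}. The \emph{past} of a busy period consists of the sizes and labels of all earlier jobs of the two-sided sequence, and of all interarrival times up to its first job.

\begin{lemma}\label{lem:lower}
Let the input be tame, and fix $M$ and $\Delta$. In each busy period $k$, let a word $b^k$ be formed by choosing each letter as a measurable function of $k$, the past, the earlier letters and the current report. Then $\liminf\frac1n\sum_{k\leq n}c_k(b^k)\geq c^*$ almost surely, where $c_k(\cdot)$ is the function $c(\cdot)$ of period $k$.
\end{lemma}

\begin{proof}
For a proper prefix $b$ of a word, let $\cG(b)$ be the $\sigma$-field generated by the past and by the report that follows $b$. Put $V(b):=c(b)$ for full words. For a proper prefix $b$ and a letter $\beta$, define by backward induction
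\[
\bar V(b,\beta):=\E^0[V(b\beta)\mid\cG(b)],\qquad V(b):=\min_\beta\bar V(b,\beta).
\]

The rule that always picks a minimizing letter has mean cost $\E^0V(\emptyset)$. It consists of finitely many decisions, each $\cG(b)$-measurable and with finitely many values. As $d\to\infty$, the $\sigma$-fields of the shifted and clipped data increase and generate $\cG(b)$. So some table rule makes all the same decisions with probability arbitrarily close to one. Since $\max_bc(b)$ is integrable, $c^*\leq\E^0V(\emptyset)$.

Use a subscript $k$ for the same objects in period $k$. Telescoping along $b^k$ gives
\[
c_k(b^k)\geq V_k(\emptyset)+\sum_{b,\beta}\one_{\{b^k\text{ begins with }b\beta\}}\big(V_k(b\beta)-\bar V_k(b,\beta)\big).
\]
Fix $b$ and $\beta$. The $\sigma$-fields $\cG_k(b)$ increase with $k$, the indicator is $\cG_k(b)$-measurable, and $V_k(b\beta)$ is $\cG_{k+1}(b)$-measurable. The corresponding terms are thus martingale differences in $k$.

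Their averages tend to zero almost surely. To see this, split $V(b\beta)$ into a bounded part and a remainder $V'$ with $\E^0|V'|\leq\epsilon$. The bounded part obeys the strong law for martingales. The terms coming from $V'$ are dominated by $|V'_k|+\E^0[|V_k'|\mid\cG_k(b)]$, a stationary ergodic sequence of mean at most $2\epsilon$.

The ergodic theorem applied to $V_k(\emptyset)$ finishes the proof.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{th:univ}
Let the input satisfy Assumption~\ref{ass}, and let $\pi$ be any policy, possibly designed for the law of the input. Consider the inequality
\begin{equation}\label{eq:main}
\limsup_{n\to\infty}\frac1n\sum_{j\leq n}T_j^{\Univ}\leq\liminf_{n\to\infty}\frac1n\sum_{j\leq n}T_j^\pi .
\end{equation}
\begin{enumerate}[label=(\roman*)]
\item Inequality \eqref{eq:main} holds almost surely on the event
\[
\limsup_{n\to\infty}\frac1n\sum_{j\leq n}T_j^\pi\log(2+T_j^\pi)<\infty .
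\]
\item If the stationary busy period containing a given job has finite mean length, then \eqref{eq:main} holds almost surely, with no condition on $\pi$. In this case the mean response time of $\Univ$ converges almost surely to a constant.
\end{enumerate}
\end{theorem}

\begin{proof}
By Fubini's theorem we may fix the seed of $\pi$. Summing over the jobs of busy period $k$, put
\[
P_k:=\sum_jT_j^\pi,\qquad F_k:=\sum_j\big(1+\Phi(T_j^\pi)\big),\qquad s_k:=\max(m_k,B_k).
\]
All summands are nonnegative and $\frac1n\sum_{k\leq n}m_k\to\E^0m$. So upper and lower limits per job equal those per busy period divided by $\E^0m$. In view of Lemma~\ref{lem:upper}, we must show that the input is tame and that $\liminf\frac1n\sum_{k\leq n}P_k\geq c^*$.

Given $M$ and $\Delta$, let $b^k$ be the words obtained from $\pi$ by Lemma~\ref{lem:shift}. Lemma~\ref{lem:lower} applies to them. If $s_k\leq M$, no switch takes place, so $c_k(b^k)\leq P_k+M(M+1)/\Delta$.

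(ii) The input is tame, and
\[
c_k(b^k)\leq P_k+M(M+1)/\Delta+m_kB_k\one_{\{s_k>M\}}.
\]
Apply Lemma~\ref{lem:lower} and the ergodic theorem. Then let $\Delta\to\infty$, and finally $M\to\infty$. This proves \eqref{eq:main}. The case $\pi=\Univ$ shows that the mean response time of $\Univ$ converges to $c^*/\E^0m$.

(i) On the stated event, $\bar F:=\limsup\frac1n\sum_{k\leq n}F_k$ is finite. We may assume that the event has positive probability. Since $Z_k\leq F_k$, the ergodic theorem forces $\E^0Z<\infty$, so the input is tame.

Let $M<M'<\Delta$. If $M<s_k\leq M'$, the schedule of Lemma~\ref{lem:shift} has response times at most $T_j^\pi+1$. Its part after $\zeta$ is a schedule of the input given to $\AMF$. Theorem~\ref{th:llogl} with $u=1$ therefore gives $c_k(b^k)\leq CF_k$. Using Lemma~\ref{lem:envelope} when $s_k>M'$, we obtain in all cases
\begin{equation}\label{eq:three}
c_k(b^k)\leq P_k+\frac{M(M+1)}\Delta+CF_k\one_{\{M<s_k\leq M'\}}+C\big(Z_k+e^{M^2/3}\big)\one_{\{s_k>M'\}}.
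\end{equation}

The sequence $F_k$ need not be stationary, so we average over several cutoffs. Fix an integer $K\geq1$. Choose $M_1<M_2<\dots<M_{K+1}$ successively, so that for $(M,M')=(M_r,M_{r+1})$ the last term of \eqref{eq:three} has mean at most $1/K$. Then choose $\Delta>M_{K+1}$ with $M_K(M_K+1)/\Delta\leq1/K$.

Average \eqref{eq:three} over $r=1,\dots,K$ and over $k\leq n$. The events $\{M_r<s_k\leq M_{r+1}\}$ are disjoint in $r$. Lemma~\ref{lem:lower}, applied for each $r$, and the ergodic theorem give
\[
c^*\leq\liminf_n\frac1n\sum_{k\leq n}P_k+\frac{2+C\bar F}K\quad\text{almost surely.}
\]
Let $K\to\infty$.
\end{proof}

In a stable M/G/1 queue with $\E X_1^2<\infty$, both $m$ and $B$ have finite second moments, so part (ii) applies. Without labels, $\Univ$ then attains the mean response time of the Gittins policy. If the labels are the sizes, it attains that of SRPT. It is not told which case it faces, nor that the arrivals are Poisson.

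\section{Sharpness of the logarithmic moment}

The last result shows that the logarithm in Theorem~\ref{th:univ}(i) is needed.

\begin{theorem}\label{th:sharp}
Let $\Psi:\R_+\to\R_+$ be nondecreasing, with $\Psi(x)\geq x$ and $\Psi(x)=o(x\log x)$ as $x\to\infty$. For every policy $\pi'$ there are an input satisfying Assumption~\ref{ass}, with load $1/2$ and constant labels, and a policy $\pi$ such that almost surely
\[
\limsup_n\frac1n\sum_{j\leq n}\Psi(T_j^\pi)<\infty
\qquad\text{and}\qquad
\limsup_n\frac1n\sum_{j\leq n}T_j^{\pi'}=\infty .
\]
\end{theorem}

\begin{proof}
The input is a succession of blocks with independent types. Type $r\geq1$ has probability
\[
p_r:=\frac{r^3}{n_r^2\log n_r},
\]
where $2\leq n_1<n_2<\cdots$ grow fast enough for the requirements below. The remaining probability goes to type $0$, which is a single job of size one. The time from the start of a block to the start of the next is twice its total work.

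A block of type $r\geq1$ follows \cite{MPT}. Write $n=n_r$ and $w=\frac12\log n$. At its start, $n$ jobs arrive together, with sizes $x^{r}=(x_1,\dots,x_n)$ of sum $s$. Call $x^r$ \emph{regular} if $s\leq2n$ and $\max_ix_i\geq w$. If it is regular, a stream of unit jobs also arrives, at times $s-w+i$ for $0\leq i<n^2$.

All blocks of type $r$ use the same vector $x^r$, which is part of the law. We draw all these vectors once, with independent exponential coordinates of mean one, and show that almost every choice works. The probability that $x^r$ is regular tends to one with $n_r$. We require it to be at least $1-2^{-r}$, so that almost surely all but finitely many types are regular.

\emph{The informed policy.} The policy $\pi$ recognizes the type from the number of jobs that start the busy period. It gives the lowest preemptive priority to the largest of them, and otherwise serves jobs in order of arrival. In a regular block the other initial jobs end by time $s-w$, and each stream job has response time one. The sum of $\Psi(T_j^\pi)$ over the block is thus at most
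\[
n\Psi(2n)+n^2\Psi(1)+\Psi(n^2+2n)=o(n^2\log n).
\]
The number of jobs and the duration of the block are $O(n^2)$. We take $n_r$ so large that $p_r$ times each of these three bounds is at most $2^{-r}$.

The three quantities then have finite means over the random type. The stationary job sequence is obtained by placing job $1$ uniformly in a block whose type is biased by its number of jobs. It is ergodic because the blocks are independent and identically distributed, and its load is $1/2$. The first claim follows from the strong law of large numbers.

\emph{The first block of each type.} There are countably many choices for the type of the initial block and the position of job $1$ in it. It is enough to treat each one, so fix one and let $r\geq1$ be any other type. The vector $x^r$ is independent of the seed of $\pi'$ and of everything that precedes the first block of type $r$.

Run $\pi'$ on this block without the stream, and stop when $h:=\lfloor w/2\rfloor$ jobs remain. By memorylessness, their remaining sizes are independent exponentials of mean one. With probability tending to one as $n\to\infty$, they sum to less than $w$, and at least $h/3$ of them exceed one (note that $e^{-1}>1/3$). We require this probability to be at least $1-2^{-r}$.

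On this event the stopping time is later than $s-w$. So at time $s-w$ at least $h/3$ jobs have remaining size above one. The run with the stream is identical up to that time. Afterwards, these jobs and the stream jobs each need at least one unit of service, and one stream job arrives per unit of time. At least $h/3$ jobs are therefore present for a duration $n^2$. By the Borel--Cantelli lemma, almost surely, for all large $r$, the first block of type $r$ costs $\pi'$ at least
\[
c\,n_r^2\log n_r=c\,r^3/p_r .
\]

This block has an index $k_r$ of mean $1/p_r$. By Markov's inequality and the Borel--Cantelli lemma, $k_r\leq r^2/p_r$ for all large $r$. By the strong law, the number of jobs up to the end of this block is $O(k_r)$. The mean response time of these jobs thus grows at least linearly in $r$. Fubini's theorem now gives a fixed choice of $(x^r)_{r\geq1}$ for which both claims hold almost surely.
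\end{proof}

A single block shows in the same way that no policy satisfies Theorem~\ref{th:llogl} for $u=1$ with $\Psi$ in place of $\Phi$.

\end{document}
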